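\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}

\makeatletter
\def\ps@pprintTitle{%
  \let\@oddhead\@empty
  \let\@evenhead\@empty
}
\makeatother

\journal{}

\begin{document}

\begin{frontmatter}

\title{Aliasing and Stability in Convnets:\\ A Short Time-Domain Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convolutional layer with a stride produces aliasing, which affects how stable the layer is. Haider, Lostanlen, Ehler, Holighaus and Balazs showed that the aliasing terms, computed once at about twice the kernel size, give frame bounds and decide tightness for all longer signals. We give a short, self-contained proof of their theorem. A geometric sum expands the frame operator into time-frequency shifts, as in Janssen's representation from Gabor analysis. The coefficients do not depend on the signal length, and they are the Fourier coefficients of the aliasing terms. The frame bounds follow because the shifts are unitary, and the tightness criterion follows because they are orthogonal. The argument needs no extension to infinite signals, no diagonal dominance theorem and no trigonometric interpolation.
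\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When only every $d$-th sample of a signal is kept, certain frequencies can no longer be told apart. This effect is called \textit{aliasing}. It occurs in every decimated filterbank, and so in every convolutional layer with stride $d>1$. Its description by alias components is a classical part of multi-rate signal processing~\cite{vetterli,vaidyanathan}. Frame theory adds a quantitative question~\cite{bolcskei,cvetkovic}: if $\Theta$ applies the filterbank, for which $A,B>0$ does
\begin{equation}\label{eq:stab}
A\Vert x\Vert^2\leq\Vert\Theta x\Vert^2\leq B\Vert x\Vert^2
\end{equation}
hold for all signals $x$?

In a neural network the kernels are short, while the signals are long and vary in length. One therefore wants an answer that does not depend on the signal length. Achour, Malgouyres and Mamalet~\cite{achour} obtained such results for near-orthogonality, in terms of a quadratic penalty on the correlations of the kernels. Haider, Lostanlen, Ehler, Holighaus and Balazs~\cite[Thm.~3.5]{haider} gave an answer in terms of aliasing. For kernels of size $L_K$, the aliasing terms at the single length $L=d\lceil(2L_K-1)/d\rceil$ yield bounds $A,B$, characterize tightness, and bound the distance of $S=\Theta^*\Theta$ from a multiple of the identity, at every length $L'\geq L$.

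Their proof, the only one that we are aware of, works in the frequency domain. It extends the filterbank to $\ell^2(\ZZ)$, where the aliasing terms become trigonometric polynomials, and recovers these from their samples by interpolation with Dirichlet kernels. It then applies a diagonal dominance theorem~\cite[Prop.~5]{balazs}, which in turn rests on the Walnut representation~\cite{walnut}, \cite[Prop.~4]{balazs}. The upper and lower bounds are estimated separately and carried back to $\CC^{L'}$.

We avoid these steps by never taking the Fourier transform of the signal. Multiplying out $\Theta^*\Theta$ gives
\begin{equation}\label{eq:idea}
S=\sum_{n,t}c_{n,t}U_{n,t},
\end{equation}
where the $U_{n,t}$ are time-frequency shifts and $U_{0,0}$ is the identity. Multiplying out the aliasing terms produces the same numbers $c_{n,t}$, and the signal length does not appear in them. The theorem then amounts to applying the triangle inequality to~\eqref{eq:idea} and comparing coefficients.

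The tools are classical. Writing decimation as an average of modulations is the textbook route to alias components~\cite{vaidyanathan}. For Gabor frames, an expansion of the form~\eqref{eq:idea} is the \textit{Janssen representation}~\cite{janssen}; see~\cite{feichtinger} for its history, which goes back to Rieffel. Bounding a Gabor frame operator by the absolute sum of these coefficients goes back to Tolimieri and Orr~\cite{tolimieri}, and the resulting frame criterion is known as the \textit{Janssen test}, see e.g.~\cite{faulhuber}. Comparing coefficients gives the Wexler--Raz relations~\cite{wexler}. Our contribution is to recognize the theorem of~\cite{haider} as the filterbank form of these two arguments, and to derive it directly from the definitions. None of the cited results is used in the proof.

Section~\ref{sec:basics} fixes the notation. Section~\ref{sec:main} contains the theorem and its complete proof, followed by a comparison with the normalization in~\cite{haider}. Section~\ref{sec:general} records some by-products of the method, and Section~\ref{sec:conclusion} concludes.

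\section{Filterbanks and Their Aliasing Terms}\label{sec:basics}

\subsection{Conventions and notation}

Vectors in $\CC^N$ are regarded as $N$-periodic sequences, and $(\mathbf{T}_ax)[p]=x[p-a]$ is translation by $a$. We write $\Vert\cdot\Vert$ for the Euclidean norm and the associated operator norm, and $\Vert\cdot\Vert_1$ for the sum of the absolute values over one period. The unitary discrete Fourier transform (DFT) of $y\in\CC^N$ is $\hat{y}[t]=N^{-1/2}\sum_{k=0}^{N-1}y[k]e^{-2\pi ikt/N}$. All the Fourier analysis that we need is contained in the geometric sum
\begin{equation}\label{eq:geom}
\frac1N\sum_{k=0}^{N-1}e^{-2\pi ikm/N}=
\begin{cases}1&\text{if }N\mid m,\\0&\text{otherwise,}\end{cases}
\qquad m\in\ZZ.
\end{equation}

\subsection{Strided layers as generalized frames}

A filterbank $\{(w_j)_{j=1}^M,\downarrow_d\}$ with kernel size $L_K$ consists of a stride $d\geq1$ and $M$ complex kernels $(w_j[a])_{a=0}^{L_K-1}$. The indices $a,b$ always range over $0,\dots,L_K-1$. As in~\cite{haider}, every signal length $L'$ is a multiple of $d$, and the boundary conditions are circular. The $j$-th channel convolves $x\in\CC^{L'}$ with $w_j$ and keeps every $d$-th sample:
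\begin{equation}
C_j=\sum_a w_j[a]\,\mathbf{T}_a,\qquad (\Theta x)_j[m]=(C_jx)[dm],\quad 0\leq m<L'/d.
\end{equation}
Let $P$ be the orthogonal projection that sets $x[p]$ to zero whenever $d\nmid p$. Then the \textit{frame operator} is
\begin{equation}\label{eq:S}
S=\Theta^*\Theta=\sum_{j=1}^M C_j^*PC_j
=\sum_{j=1}^M\sum_{a,b}w_j[a]\,\overline{w_j[b]}\;\mathbf{T}_{-b}P\,\mathbf{T}_a.
\end{equation}
The filterbank is a \textit{g-frame}~\cite{sun} for $\CC^{L'}$ with \textit{frame bounds} $A,B>0$ if~\eqref{eq:stab} holds on $\CC^{L'}$. It is \textit{tight} if both bounds can be taken equal to some $\lambda>0$. Since $S$ is self-adjoint and $\Vert\Theta x\Vert^2=\langle Sx,x\rangle$, this means $S=\lambda I_{L'}$.

\subsection{Aliasing terms}

From now on let
\begin{equation}
L=d\left\lceil\tfrac{2L_K-1}{d}\right\rceil,
\end{equation}
and let $W_j[k]=\sum_a w_j[a]e^{-2\pi ika/L}$ be the frequency response of the $j$-th kernel at this length. The \textit{aliasing terms} $G_0,\dots,G_{d-1}\in\CC^L$ are
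\begin{equation}\label{eq:G}
G_n[k]=\frac1d\sum_{j=1}^M W_j[k]\,\overline{W_j[k-n\tfrac Ld]}.
\end{equation}

\section{Stability Through Time-Frequency Shifts}\label{sec:main}

We first show that the frame operator and the aliasing terms are built from one array of numbers. The theorem is then read off from this array.

\subsection{Ask Janssen instead}

Put $\omega=e^{-2\pi i/d}$ and $\Lambda=\{(n,t)\in\ZZ^2: 0\leq n<d,\ |t|<L_K\}$. For $(n,t)\in\Lambda$ define the time-frequency shift
\begin{equation}
(U_{n,t}x)[p]=\omega^{np}\,x[p+t].
\end{equation}
It is well defined on $\CC^{L'}$ because $d\mid L'$. It is unitary, and $U_{0,0}=I_{L'}$.

\begin{proposition}[Janssen representation for filterbanks]\label{prop:janssen}
For $(n,t)\in\Lambda$ let
\begin{equation}\label{eq:c}
c_{n,t}=\frac1d\sum_{j=1}^M\ \sum_{b-a=t}w_j[a]\,\overline{w_j[b]}\,\omega^{nb}.
\end{equation}
Then, at every signal length $L'$,
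\begin{equation}\label{eq:janssen}
S=\sum_{(n,t)\in\Lambda}c_{n,t}\,U_{n,t}
\qquad\text{and}\qquad
G_n[k]=\sum_{|t|<L_K}c_{n,t}\,e^{2\pi ikt/L}.
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:geom}, the projection $P$ multiplies the $p$-th sample by $\frac1d\sum_{n=0}^{d-1}\omega^{np}$. Hence
\[
(\mathbf{T}_{-b}P\,\mathbf{T}_ax)[p]
=\frac1d\sum_{n=0}^{d-1}\omega^{n(p+b)}x[p+b-a]
=\frac1d\sum_{n=0}^{d-1}\omega^{nb}\,(U_{n,b-a}x)[p].
\]
By the definition of $W_j$,
\[
W_j[k]\,\overline{W_j[k-n\tfrac Ld]}
=\sum_{a,b}w_j[a]\,\overline{w_j[b]}\,\omega^{nb}\,e^{2\pi ik(b-a)/L}.
\]
Insert these two lines into~\eqref{eq:S} and~\eqref{eq:G}, respectively, and collect the terms with $b-a=t$.
\end{proof}

\subsection{Frame bounds and tightness}

\begin{theorem}[cf.~{\cite[Thm.~3.5]{haider}}]\label{thm:main}
Consider a filterbank $\{(w_j)_{j=1}^M,\downarrow_d\}$ with kernel size $L_K$ and aliasing terms $G_n$ of length $L=d\lceil\frac{2L_K-1}{d}\rceil$. Set
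\begin{equation}
\gamma=\frac{1}{\sqrt L}\hat{G}_0[0],\qquad
B=\frac1{\sqrt L}\sum_{n=0}^{d-1}\Vert\hat{G}_n\Vert_1,\qquad
A=2\gamma-B.
\end{equation}
Let $L'\geq L$ be any signal length and $S$ the frame operator on $\CC^{L'}$.
\begin{enumerate}[(i)]
\item If $A>0$, the filterbank is a g-frame for $\CC^{L'}$ with frame bounds $A,B$.
\item The filterbank is a tight g-frame for $\CC^{L'}$ exactly when $G_0\equiv\lambda$ for some $\lambda>0$ and $G_1,\dots,G_{d-1}$ vanish. In that case the frame bound is $\lambda=\gamma$.
\item Whether or not the filterbank is a g-frame, $\Vert S-\gamma I_{L'}\Vert\leq B-\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $2L_K-1\leq L\leq L'$, the integers $t$ with $|t|<L_K$ are distinct modulo $L$, and also modulo $L'$. So the second formula in~\eqref{eq:janssen} says that $\hat{G}_n[t]=\sqrt L\,c_{n,t}$ for these $t$, and that the other entries of $\hat{G}_n$ are zero. In particular,
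\begin{equation}\label{eq:dictionary}
\gamma=c_{0,0}=\frac1d\sum_{j=1}^M\Vert w_j\Vert^2\geq0,
\qquad B=\sum_{(n,t)\in\Lambda}|c_{n,t}|.
\end{equation}

The $U_{n,t}$ are unitary, so the triangle inequality gives $(iii)$:
\[
\Vert S-\gamma I_{L'}\Vert
=\Big\Vert\sum_{(n,t)\neq(0,0)}c_{n,t}U_{n,t}\Big\Vert
\leq\sum_{(n,t)\neq(0,0)}|c_{n,t}|=B-\gamma.
\]
Thus $\Vert\Theta x\Vert^2=\langle Sx,x\rangle$ differs from $\gamma\Vert x\Vert^2$ by at most $(B-\gamma)\Vert x\Vert^2$, which is $(i)$.

For $(ii)$, note that the matrices $U_{n,t}$ are pairwise orthogonal in the entrywise (Frobenius) inner product. Indeed, for different $t$ they occupy different cyclic diagonals, and for equal $t$ and $n\neq n'$ the inner product is $\sum_{p=0}^{L'-1}\omega^{(n-n')p}=0$ by~\eqref{eq:geom}. We may therefore compare coefficients in both formulas of~\eqref{eq:janssen}:
\begin{align*}
S=\lambda I_{L'}
&\iff c_{0,0}=\lambda\text{ and all other }c_{n,t}\text{ vanish}\\
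&\iff G_0\equiv\lambda\text{ and }G_n\equiv0\text{ for }n=1,\dots,d-1.
\end{align*}
In this case $\lambda=c_{0,0}=\gamma$.
\end{proof}

\subsection{A note on normalization}

Theorem~\ref{thm:main} differs from the printed statement of~\cite[Thm.~3.5]{haider} in where the factors $\sqrt L$ are placed. We check that nothing is lost.

First, the aliasing terms in~\cite{haider} are written with $\hat{w}_j$ in place of $W_j$. The convolution rule $\widehat{x\ast w}=\hat{x}\odot\hat{w}$ used there requires $\hat{w}_j$ to be the frequency response $W_j$. So does the proof there, which treats $G_n$ as samples of the aliasing terms on $\ell^2(\ZZ)$. We have followed this reading. Taking the unitary DFT of the kernels instead would divide $G_n$ by $L$ and make the statement false. For example, let $M=d=1$ and $w_1=(1,0)$, so that $L=3$ and $S$ is the identity. The printed bounds would then be $\frac23-\frac1{\sqrt3}>0$ and $\frac1{\sqrt3}<1$.

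Second, the printed statement has $\tilde{B}=\sum_n\Vert\hat{G}_n\Vert_1=\sqrt L\,B$ where we have $B$. It asserts the frame bounds $2\gamma-\tilde{B}$ and $\tilde{B}$ if the former is positive, and the bound $|\gamma-\tilde{B}|$ in $(iii)$. Since $0\leq\gamma\leq B\leq\tilde{B}$, we have
\[
2\gamma-\tilde{B}\leq A,\qquad B\leq\tilde{B},\qquad B-\gamma\leq|\gamma-\tilde{B}|,
\]
so Theorem~\ref{thm:main} implies these assertions. If $\Vert\hat{G}_n\Vert_1$ is instead read as the absolute sum of the Fourier series coefficients, as in the proof in~\cite{haider}, then the constants there are exactly ours.

\section{Generalizations}\label{sec:general}

The proof of the theorem is complete. This section collects what else Proposition~\ref{prop:janssen} gives with little extra work.

\subsection{A converse estimate}

Orthogonality limits the loss in the triangle inequality, uniformly in the signal length. Estimates of this kind were obtained in~\cite{achour} for a quadratic penalty on the kernels.

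\begin{corollary}\label{cor:converse}
For every signal length $L'\geq L$,
\begin{equation}
\frac{B-\gamma}{\sqrt{d(2L_K-1)}}\leq\Vert S-\gamma I_{L'}\Vert\leq B-\gamma.
\end{equation}
\end{corollary}

\begin{proof}
Only the left inequality remains to be shown. The $U_{n,t}$ are orthogonal, and their Frobenius norms satisfy $\Vert U_{n,t}\Vert_F^2=L'$. By~\eqref{eq:dictionary} and the Cauchy--Schwarz inequality,
\[
\frac{(B-\gamma)^2}{|\Lambda|}\leq\sum_{(n,t)\neq(0,0)}|c_{n,t}|^2
=\frac1{L'}\Vert S-\gamma I_{L'}\Vert_F^2\leq\Vert S-\gamma I_{L'}\Vert^2,
\]
and $|\Lambda|=d(2L_K-1)$.
\end{proof}

\subsection{Short and infinite signals}

The assumption $L'\geq L$ was used only for the orthogonality of the $U_{n,t}$. Hence $(i)$, $(iii)$ and the sufficiency of the condition in $(ii)$ hold at every signal length. They also hold on $\ell^2(\ZZ)$, where the same finite sum of unitary operators represents $S$. For the necessity in $(ii)$ we can give the exact threshold. It depends only on the length $q=\lceil L_K/d\rceil$ of the polyphase components of the kernels.

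\begin{proposition}
Fix $d$, $L_K$ and a signal length $L'$. The equivalence in Theorem~\ref{thm:main}$(ii)$ holds for all filterbanks with stride $d$ and kernel size $L_K$ if and only if $L'\geq d(2q-1)$.
\end{proposition}

\begin{proof}
Note that $d(q-1)$ is the largest multiple of $d$ not exceeding $L_K-1$. By~\eqref{eq:janssen}, \eqref{eq:c} and~\eqref{eq:geom}, we have $(Sx)[p]=\sum_{|t|<L_K}s_p[t]\,x[p+t]$ with
\[
s_p[t]=\sum_{n=0}^{d-1}c_{n,t}\,\omega^{np}
=\sum_{j=1}^M\ \sum_{\substack{b-a=t\\ d\,\mid\,p+b}}w_j[a]\,\overline{w_j[b]}.
\]

Let $L'\geq d(2q-1)$. Suppose that $t=b-a$ and $t'=b'-a'$ occur in these sums for the same $p$ and are congruent modulo $L'$. Then $b\equiv b'$, and hence $a\equiv a'$, modulo $d$. It follows that $|t-t'|\leq2d(q-1)<L'$, so $t=t'$. The non-zero $s_p[t]$ therefore lie in different columns of row $p$ of $S$. Only $t=0$ meets the main diagonal, because $|t|<L_K\leq dq\leq L'$. So $S=\lambda I_{L'}$ forces $s_p[0]=\lambda$ and $s_p[t]=0$ for all $t\neq0$ and all $p$. Inverting the DFT of length $d$ shows that $c_{0,0}=\lambda$ and that all other $c_{n,t}$ vanish, as required.

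Now let $L'\leq2d(q-1)$, so that $q\geq2$ and $L_K>d$. Choose positive multiples $u,v\leq d(q-1)$ of $d$ with $u+v=L'$, or $u=v=d$ if $L'=d$. With $\delta_a$ the unit impulse at $a$, take the kernels
\[
\delta_0+i\delta_u,\qquad\delta_0+i\delta_v,\qquad 2\delta_a\quad(1\leq a<d).
\]
Since $v\equiv-u$ modulo $L'$, a shift of the summation index shows that the first two channels have total energy
\[
\sum_m\Big(\big|x[dm]+ix[dm-u]\big|^2+\big|x[dm]-ix[dm-u]\big|^2\Big)=4\sum_m|x[dm]|^2.
\]
Adding the other channels gives $\Vert\Theta x\Vert^2=4\Vert x\Vert^2$, so the filterbank is tight on $\CC^{L'}$. But $c_{0,u}$ equals $-i/d$ if $u\neq v$ and $-2i/d$ if $u=v$, so $G_0$ is not constant.
\end{proof}

The threshold $d(2q-1)$ is either $L$ or $L-d$. For example, if $d\geq2$ divides $L_K$, it equals $2L_K-d$, while $L=2L_K$.

\section{Discussion and Outlook}\label{sec:conclusion}

The Fourier coefficients of the aliasing terms are the coordinates of the frame operator in a system of time-frequency shifts. This one fact accounts for each feature of the theorem of Haider et al. The $1$-norm appears because the shifts are unitary. Tightness is characterized because they are orthogonal. The signal length drops out because the coordinates~\eqref{eq:c} involve only the kernels.

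The number $B-\gamma$ is the aliasing objective $\mathcal{L}^{\hat{G}}$ of~\cite{haider}, written in the normalization of Theorem~\ref{thm:main}. By Corollary~\ref{cor:converse}, it measures $\Vert S-\gamma I_{L'}\Vert$ up to a factor of at most $\sqrt{d(2L_K-1)}$, for any number of channels and any $L'\geq L$. It would be interesting to know how large this factor typically is for trained layers.

\end{document}
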